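# GENERATORS OF ENVELOPE CLASSES: EVERY POLISH ABELIAN GROUP OCCURS AT LINEAR GROWTH

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X$ be a nonzero Banach space and let $\varphi:X\to\mathbb R$. Call $\psi$ a generator if each of $\varphi,\psi$ is a supremum of translates of the other, additive constants being allowed. Modulo translations and constants, the generators form an abelian group $\mathrm{Cl}(\varphi)$. A theorem of Cabot, Jourani and Thibault says that this group is trivial when $\varphi(x)/\|x\|\to\pm\infty$. We show that, for each finite $\ell\ge0$, every Polish abelian group is $\mathrm{Cl}(\varphi)$ for some Lipschitz function with $\varphi(x)/\|x\|\to\ell$. The function can be taken even and subadditive or, in finite dimension, real-analytic. In particular, any positive integer can be the number of inequivalent generators. For continuous $\varphi$ and $\ell<0$, the group is always trivial.

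On the real line, every Polish abelian group is obtained by perturbing $|x|$ within an arbitrarily slowly growing unbounded margin. A bounded continuous perturbation has either one or continuum many inequivalent generators.

*Key words and phrases.* $\varphi$-envelope, generalized conjugacy, supremal convolution, class group, invariant metric.

## 1. Introduction

Given a function $\varphi$ on a vector space $X$, Moreau's conjugacy [9] for the coupling $\varphi(x-y)$ sends $f:X\to[-\infty,+\infty]$ to its $\varphi$-envelope
$$f^\varphi(x)=\sup_{y\in X}\{\varphi(x-y)-f(y)\}.$$
Let $\mathcal E^\varphi$ be the class of all $\varphi$-envelopes, and write $\psi\sim\varphi$ if $\psi=\varphi(\cdot-\xi)+\alpha$ with $\xi\in X$, $\alpha\in\mathbb R$. Cabot, Jourani and Thibault [2, Section 5] asked for which kernels the class determines the kernel, that is,
$$\psi\in\mathcal E^\varphi\ \text{ and }\ \varphi\in\mathcal E^\psi\quad\Longrightarrow\quad\psi\sim\varphi.\tag{1}$$
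They proved (1) on normed spaces when $\varphi(x)/\|x\|$ tends to $+\infty$ or to $-\infty$ [2, Theorem 5.1]. They also proved it for closed concave kernels under a qualification condition. Their counterexample to (1) consists of indicator functions built from a dense proper subgroup, and these functions are not semicontinuous.

Our first aim is to find how far their growth condition can be weakened. Consider the continuous real-valued kernels on a nonzero Banach space for which $\varphi(x)/\|x\|$ has a given limit $\ell$. We prove that (1) holds for all of them exactly when $\ell<0$ or $\ell=+\infty$.

Our main aim is to describe how (1) can fail. The functions $\psi$ with $\mathcal E^\psi=\mathcal E^\varphi$, taken modulo $\sim$, form an abelian group $\mathrm{Cl}(\varphi)$, complete for the uniform pseudometric. We show that for $0\le\ell<+\infty$, every complete metric abelian group of diameter at most $1$ and of density at most that of $X$ arises in this way, isometrically. For $\ell=1$ the kernel can be an invariant metric lying between $\|\cdot\|$ and $(1+\varepsilon)\|\cdot\|$. In finite dimension there are also real-analytic examples, with a bi-Lipschitz isomorphism. Thus some real-analytic Lipschitz function on $\mathbb R$, asymptotic to $|x|$, has exactly two inequivalent generators. Most of the work goes into proving that there are no generators besides the intended ones.

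The result is an analogue of Claborn's theorem that every abelian group is the class group of a Dedekind domain [3]. Intersections of translates of a monoid are its divisorial ideals, so the classical theory of Krull monoids [7] already produces class groups for indicator functions of such monoids. Our concern is with Lipschitz kernels. For these, the closest earlier result we know is due to Bachir [1, Corollary 3]: for a complete invariant metric $D$, the units of the inf-convolution monoid of $1$-Lipschitz functions bounded from below are the translates of $D(0,\cdot)$ plus constants. This is (1) for the kernel $-D(0,\cdot)$. Our theorem shows that the kernel $+D(0,\cdot)$ behaves in the opposite way. The construction uses the known device of defining a group norm by assigning costs to a rapidly growing sequence; see Short and Stevens [11], and the embeddings into monothetic groups of Morris and Pestov [10].

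Section 2 collects the results we quote. Section 3 introduces $\mathrm{Cl}(\varphi)$ and treats kernels tending to $-\infty$. The kernels are built in Section 4, and their generators are determined in Section 5, which contains the main result, Theorem 5.1. Section 6 shows that, on the line, the examples can be brought within any unbounded margin of $|x|$, and that a bounded margin is not enough.

## 2. Preliminaries

Throughout, $X$ is a nonzero real Banach space with closed unit ball $B_X$. We write $\operatorname{dens}$ for the least cardinality of a dense subset. A *metric abelian group* is an abelian group $A$ with a translation-invariant metric, and $|a|$ denotes the distance from $a$ to $0$.

We use the convention $(+\infty)+(-\infty)=-\infty$. The sup-convolution
$$(g\,\triangle\, h)(x)=\sup_{y\in X}\{g(x-y)+h(y)\}$$
is commutative, associative and order preserving, and $f^\varphi=\varphi\,\triangle\,(-f)$. The functions $\psi\sim\varphi$ are called *$\varphi$-elementary*. The class $\mathcal E^\varphi$ consists of the suprema of families of such functions, and $\psi\in\mathcal E^\varphi$ implies $\mathcal E^\psi\subset\mathcal E^\varphi$; see [2, Section 3].

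Ekeland's principle [6] will be used in the following form. If $F:X\to\mathbb R$ is continuous and bounded from below and $\eta>0$, then some $p\in X$ satisfies $F(p+y)\ge F(p)-\eta\|y\|$ for all $y\in X$.

**Lemma 2.1.** *There exist $R>0$ and a free abelian subgroup $\Lambda\subset X$ such that $\|z\|\ge1$ for all $z\in\Lambda\setminus\{0\}$ and $X=\Lambda+RB_X$.*

In finite dimension a suitably scaled lattice has these properties. In infinite dimension the existence of a separated subgroup with $X=\Lambda+RB_X$ is [5, Theorem C(ii)], and discrete subgroups of normed spaces are free by a theorem of Steprāns [12]. If $B$ is a basis of $\Lambda$, then $\operatorname{card}(B\times\mathbb N)\ge\operatorname{dens}X$, because $\mathbb Q\Lambda$ is dense in $X$.

## 3. The class group. General properties

Let $\varphi:X\to\mathbb R$. A *generator* is a function $\psi$ such that $\psi\in\mathcal E^\varphi$ and $\varphi\in\mathcal E^\psi$. Equivalently, there are functions $f,g$ with
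$$\psi(x)=\sup_u\{\varphi(x-u)-f(u)\},\qquad \varphi(x)=\sup_v\{\psi(x+v)-g(v)\}.\tag{2}$$
The second equality prevents $\psi$ from being an infinite constant. Hence $f$ is proper and $\psi>-\infty$. It follows that $g$ is proper and that $\psi$ is real-valued.

Let
$$k(w)=\sup_{x\in X}\{\varphi(x+w)-\varphi(x)\}.$$
This is the subadditive function $\varphi\ominus\varphi$ of [2]. From (2) we obtain
$$\varphi(x)=\sup_{u,v}\{\varphi(x+v-u)-f(u)-g(v)\},\tag{3}$$
and therefore
$$f(u)+g(v)\ge k(v-u)\quad\text{for all }u,v\in X.\tag{4}$$

If $\varphi$ is Lipschitz, then so is $\psi$, and *we may take $f$ and $g$ real-valued and Lipschitz*. Indeed, (2) remains true when they are replaced with the smaller functions
$$u\mapsto\sup_x\{\varphi(x-u)-\psi(x)\},\qquad v\mapsto\sup_x\{\psi(x+v)-\varphi(x)\}.$$

For $\psi=\varphi\,\triangle\, h$ and $\chi=\varphi\,\triangle\, h'$, set
$$\psi\cdot\chi=\varphi\,\triangle\, h\,\triangle\, h'=\psi\,\triangle\, h'=\chi\,\triangle\, h.$$
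The last two expressions show that the product depends only on $\psi$ and $\chi$. It makes $\mathcal E^\varphi$ a commutative monoid with identity $\varphi$, whose units are exactly the generators. This is the Schützenberger group construction of semigroup theory [4]. Multiplication by $\varphi(\cdot-\xi)+\alpha$ is the map $\psi\mapsto\psi(\cdot-\xi)+\alpha$. Hence the classes $[\psi]$ of generators modulo $\sim$ form an abelian group, which we denote by $\mathrm{Cl}(\varphi)$. Implication (1) holds for $\varphi$ if and only if this group is trivial. We put
$$d([\psi],[\chi])=\inf_{\psi'\sim\psi}\|\psi'-\chi\|_\infty\in[0,+\infty].$$

**Proposition 3.1.** *The extended pseudometric $d$ on $\mathrm{Cl}(\varphi)$ is invariant and complete.*

*Proof.* Multiplication by a generator preserves the order and commutes with the addition of constants. So does its inverse, hence it preserves uniform distances. This gives the invariance.

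A Cauchy sequence has a subsequence represented by generators $\psi_n$ converging uniformly to some $\psi$. Let $\|\psi_n-\psi\|_\infty\le r_n\to0$ and $\varphi=\psi_n\,\triangle\, h_n$. Then $\psi=\sup_n(\psi_n-r_n)$ and $\varphi=\sup_n(\psi\,\triangle\, h_n-r_n)$, so $\psi$ is a generator. $\square$

The Cauchy sequence argument in the next lemma is that of [1, Theorem 4].

**Lemma 3.1.** *Assume that $\varphi$ is continuous, that $k\ge0$, and that $k(w_n)\to0$ implies $w_n\to0$. If (2) holds with $\inf f+\inf g=0$, then $\psi\sim\varphi$.*

*Proof.* By (4), both infima are finite. Let $(u_n)$ and $(v_n)$ be minimizing sequences for $f$ and $g$. Then $k(v_m-u_n)\to0$ as $m,n\to\infty$, so both sequences converge to the same point $\xi$. Passing to the limit in
$$\varphi(x-u_n)-f(u_n)\le\psi(x)\le\varphi(x-v_n)+g(v_n)$$
gives $\psi=\varphi(\cdot-\xi)-\inf f$. $\square$

For continuous kernels tending to $-\infty$, no rate of growth is needed.

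**Theorem 3.1.** *Let $\varphi:X\to\mathbb R$ be continuous. If the set $[\varphi>c]$ is nonempty and bounded for some $c\in\mathbb R$, then $\mathrm{Cl}(\varphi)$ is trivial.*

*Proof.* Let $D$ be the diameter of $[\varphi>c]$. For $x$ in this set and $j\in\mathbb N$, the inequality $\varphi(x-jw)\ge\varphi(x)-jk(w)$ shows that
$$jk(w)<\varphi(x)-c\quad\Longrightarrow\quad\|w\|\le D/j.$$
Thus $k$ satisfies the assumptions of Lemma 3.1. Let $\psi,f,g$ satisfy (2). If $\varphi$ is bounded from above, taking the supremum over $x$ in (3) gives $\inf f+\inf g=0$, and the lemma applies. Otherwise the implication above yields $k=+\infty$ on $X\setminus\{0\}$. By (4), $f$ is then finite at only one point, so $\psi\sim\varphi$. $\square$

## 4. Construction of the kernels

Fix $\ell\in[0,+\infty)$, $\varepsilon>0$, and a complete metric abelian group $A$ with $\operatorname{diam}A\le1$ and $\operatorname{dens}A\le\operatorname{dens}X$.

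Choose reals $\lambda_0>\lambda_1>\cdots$ tending to $\ell$ and integers $1=M_0<M_1<\cdots$, each dividing the next, such that
$$\frac{M_{n+1}}{M_n}\to\infty,\qquad \gamma_n:=(\lambda_{n-1}-\lambda_n)M_n\to\infty,\qquad\lambda_nM_n\to\infty,\tag{5}$$
$$M_1\ge16,\qquad K:=\lambda_0+\frac4{M_1}\le\ell+\varepsilon,\qquad\lambda_nM_n\ge\max\{\lambda_0,4\}\quad(n\ge1).\tag{6}$$
Let $\sigma$ be the Dirac mass at $0$ or, if $\dim X<\infty$, possibly a centered nondegenerate Gaussian measure. With $\mu=\int\|z\|\,d\sigma(z)$ and $\kappa=2K\mu$, we require
$$\mu\le\tfrac16,\qquad2\kappa<(\lambda_i-\lambda_{i+1})M_i\quad(i\ge0).\tag{7}$$

These conditions are compatible. Take $\lambda_i=\ell+2^{-i-1}\varepsilon$ and let $M_i$ grow fast. The numbers $(\lambda_i-\lambda_{i+1})M_i$ then have a positive infimum, so (7) holds for every sufficiently concentrated Gaussian measure. For the Dirac mass, $\kappa=0$ and (7) is automatic.

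With $\Lambda$ as in Lemma 2.1, put $L_0=X$ and $L_i=M_i\Lambda$ for $i\ge1$. These groups decrease, and for $i\ge 1$ the nonzero elements of $L_i$ have norm at least $M_i$. An *expansion* of $x$ is a finitely supported sequence $(x_i)_{i\ge0}$ with $x_i\in L_i$ and $\sum_ix_i=x$. Its *$n$-head* is $\sum_{i<n}x_i$, and its *$n$-tail* is $\sum_{i\ge n}x_i\in L_n$.

The kernel will be the sum of two terms, averaged by $\sigma$. The first has the required growth and restricts the translations that matter in (3). The second is bounded and carries the group $A$.

### 4.1. The unbounded term

The *cost* of an expansion is $\sum_i\lambda_i\|x_i\|$. Let $T(x)$ be the infimum of the costs of the expansions of $x$.

**Lemma 4.1.** *The function $T$ is even and subadditive, and $\ell\|\cdot\|\le T\le\lambda_0\|\cdot\|$. For every $n\ge1$, the following hold.*

*(i) $\min\{\lambda_{n-1}\|x\|,\ \inf_{i\ge n}\lambda_iM_i\}\le T(x)\le\lambda_n\|x\|+2\lambda_0RM_n$.*

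*(ii) If $t\in L_n$ and $2\lambda_0\|y\|<\gamma_n$, then $T(y+t)=T(y)+T(t)$.*

*(iii) If $v-u\in L_n$ and $T(u)+T(v)\le T(v-u)+C$ with $C+1<\gamma_n$, then some $\xi\in u+L_n$ satisfies $T(\xi)\le C+1$.*

*Proof.* The first assertions follow from the definition, since expansions can be added termwise.

(i) An expansion either has a nonzero term of index $i\ge n$, or costs at least $\lambda_{n-1}\|x\|$. For the upper bound, write $x=x_0+x_n$ with $x_n\in L_n$ and $\|x_0\|\le RM_n$.

(ii) Let $y\in X$ and $t\in L_n$. The $n$-head of an expansion $(x_i)$ of $y+t$ has the form $y+s$ with $s\in L_n$. Replace $(x_0,\dots,x_{n-1},x_n)$ with $(y,0,\dots,0,x_n+s)$. The cost decreases by at least
$$\lambda_{n-1}(\|s\|-\|y\|)-\lambda_0\|y\|-\lambda_n\|s\|.$$
If $s\ne0$, this is at least $\gamma_n-2\lambda_0\|y\|$. Hence
$$\text{an expansion of }y+t\text{ of cost }<T(y+t)+\gamma_n-2\lambda_0\|y\|\text{ has }n\text{-head }y.\tag{8}$$
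Such an expansion costs at least $T(y)+T(t)$, which proves (ii).

(iii) Choose expansions $(x_i)$ of $u$ and $(x_i')$ of $v$ with total cost at most $T(v-u)+C+1$. By (8) with $y=0$, the expansion $(x_i'-x_i)$ has $n$-tail $v-u$. Therefore
$$\sum_{i\ge n}\lambda_i(\|x_i\|+\|x_i'\|)\ge T(v-u),$$
and $\sum_{i<n}\lambda_i\|x_i\|\le C+1$. Take for $\xi$ the $n$-head of $(x_i)$. $\square$

From (i), (5) and (6) we deduce that
$$T(x)\ge\lambda_0\min\{\|x\|,1\},\qquad\lim_{\|x\|\to\infty}T(x)=+\infty,\qquad\lim_{\|x\|\to\infty}\frac{T(x)}{\|x\|}=\ell.\tag{9}$$

### 4.2. The bounded term

Let $B$ be a basis of $\Lambda$ and let $(a_{b,j})_{b\in B,\,j\in\mathbb N}$ be a dense family in $A$. Take a sequence $(j_i)_{i\ge1}$ in which every positive integer occurs infinitely often. Define homomorphisms $\pi_i:L_i\to A$ by $\pi_i(M_ib)=a_{b,j_i}$.

For $a\in A$, the *$a$-cost* of an expansion is
$$4\sum_{i\ge0}\frac{\|x_i\|}{M_{i+1}}+\Big|a-\sum_{i\ge1}\pi_i(x_i)\Big|.$$
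Let $\rho(x,a)$ be the smaller of $1$ and the infimum of the $a$-costs of the expansions of $x$. We write $\rho(x)=\rho(x,0)$. The function $\rho$ is even and subadditive on $X\times A$, and $\rho(x)\le4\|x\|/M_1$.

**Lemma 4.2.** *The following hold.*

*(i) $\rho(0,a)=|a|$ for every $a\in A$.*

*(ii) $\rho(x)=1$ if $\operatorname{dist}(x,L_n)\ge M_n/4$ for some $n\ge1$.*

*(iii) $\rho(z+t,a)\ge\rho(z)+\frac12\rho(t,a)$ if $\|z\|\le2$ and $t\in L_1$.*

*(iv) For every $a\in A$, there are $t_n\in L_n$ with $\rho(t_n,a)\to0$.*

*(v) If $t_n\in L_n$ and $\rho(t_n-t_m)\to0$ as $m,n\to\infty$, then $\rho(t_n,a)\to0$ for some $a\in A$.*

*Proof.* We repeatedly use the following fact: if an expansion has $a$-cost less than $1$, then its $n$-head has norm less than $M_n/4$ for every $n\ge1$. This gives (ii) at once.

(i) The $n$-head of an expansion of $0$ belongs to $L_n$. If the $a$-cost is less than $1$, all the heads therefore vanish, and the expansion is zero. The zero expansion has $a$-cost $|a|\le1$.

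(iii) Since $\rho(z)\le1/2$, we may assume that $\rho(z+t,a)<1$. In an expansion of $z+t$ of $a$-cost less than $1$, we have $x_0-z\in L_1$ and $\|x_0-z\|<M_1$, so $x_0=z$. The other terms form an expansion of $t$. The $a$-cost is thus at least $\rho(z)+\rho(t,a)$.

(iv) For $b\in B$ and $i\ge n$, we have $M_ib\in L_n$ and
$$\rho(M_ib,a)\le4\|b\|M_i/M_{i+1}+|a-a_{b,j_i}|.$$
Hence $\inf_{t\in L_n}\rho(t,a)=0$ for every $n$.

(v) Let $0<\eta<1$, and let $n$ be so large that $\rho(t_n-t_m)<\eta$ for all $m\ge n$. Choose $m>n$ with $\|t_n\|\le M_m/2$, and an expansion $(x_i)$ of $t_n-t_m$ of $0$-cost less than $\eta$. Its $m$-head belongs to $t_n+L_m$ and has norm less than $M_m/4$, so it equals $t_n$. Thus $\rho(t_n,a')<\eta$ for $a'=\sum_{1\le i<m}\pi_i(x_i)$.

Consequently there are $a_n\in A$ with $\rho(t_n,a_n)\to0$. By (i),
$$|a_n-a_m|\le\rho(t_n,a_n)+\rho(t_m,a_m)+\rho(t_n-t_m).$$
So $(a_n)$ converges, and its limit has the required property. $\square$

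### 4.3. A family of generators

Set $N(x,a)=T(x)+\rho(x,a)$ and
$$\Theta(x)=\int T(x-z)\,d\sigma(z),\qquad P_a(x)=\int\rho(x-z,a)\,d\sigma(z),\qquad\varphi_a=\Theta+P_a.$$
Our kernel is $\varphi=\varphi_0$, and $k$ now refers to this kernel. The functions $N(\cdot,a)$ and $\varphi_a$ are $K$-Lipschitz, and
$$|\varphi_a(x)-N(x,a)|\le\kappa/2,\qquad\varphi_{a+b}(x+w)\le\varphi_a(x)+N(w,b).\tag{10}$$

For $r\ge0$, put
$$e_n(r)=\sup\{|\Theta(y+t)-\Theta(y)-T(t)|:\ \|y\|\le r,\ t\in L_n\}.$$
For $t\in L_n$, the quantity $|T(y-z+t)-T(y-z)-T(t)|$ is at most $2\lambda_0\|y-z\|$. By Lemma 4.1(ii), it vanishes when this bound is less than $\gamma_n$. Hence
$$e_n(r)\le\int_{\{2\lambda_0(r+\|z\|)\ge\gamma_n\}}2\lambda_0(r+\|z\|)\,d\sigma(z)\longrightarrow0.$$
We also have $|P_{a+b}(z+t)-P_a(z)|\le\rho(t,b)$. Therefore, if $t_n\in L_n$, $\rho(t_n,b)\to0$ and $z_n\to z$, then
$$\varphi_{a+b}(z_n+t_n)-T(t_n)\longrightarrow\varphi_a(z).\tag{11}$$

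**Proposition 4.1.** *Each $\varphi_a$ is a generator, and $\varphi_a\cdot\varphi_b=\varphi_{a+b}$.*

*Proof.* By (10), (11) and Lemma 4.2(iv),
$$\varphi_a(x)=\sup_w\{\varphi_{a+b}(x+w)-N(w,b)\}.$$
Replacing $(a,b,w)$ with $(a+b,-b,-u)$ gives $\varphi_{a+b}=\varphi_a\,\triangle\,(-N(\cdot,b))$. In particular $\varphi_b=\varphi\,\triangle\,(-N(\cdot,b))\in\mathcal E^\varphi$. The product formula follows, and it shows that $\varphi_{-a}$ is the inverse of $\varphi_a$. $\square$

We need two kinds of estimates on increments. The first bounds from below the largest increment produced by a translation.

**Lemma 4.3.** *Let $c_0=1$ if $\sigma$ is the Dirac mass, and $c_0=\min\{1/4,\lambda_1\}$ otherwise.*

*(i) $k(w)\ge T(w)-\kappa$ for all $w\in X$.*

*(ii) $k(y+t)\ge T(t)+\lambda_1\|y\|+\frac14\rho(t)-e_n(1)$ for all $n\ge 1$, $y\in B_X$ and $t\in L_n$.*

*(iii) $\sup_x\{\varphi_a(x+y)-\varphi(x)\}\ge c_0|a|$ for all $y\in X$ and $a\in A$.*

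*Proof.* By (10),
$$\varphi_a(w)-\varphi(0)\ge N(w,a)-\kappa,\tag{12}$$
which gives (i).

Next we claim that for every $y\in B_X$ there is $x$ such that
$$x+y\in B_X,\qquad\varphi(x+y)-\varphi(x)\ge\lambda_1\|y\|.\tag{13}$$
If $y=0$, take $x=0$. Otherwise choose an integer $J$ with $1/2<J\|y\|\le1$. By (12), (9) and (7) with $i=0$,
$$\varphi(Jy)-\varphi(0)\ge\lambda_0J\|y\|-\kappa\ge\lambda_1J\|y\|.$$
One of the points $x=jy$, $0\le j<J$, therefore satisfies (13).

Now let $z\in B_X$ and $t\in L_1$. The difference $\rho(z-z'+t,a)-\rho(z-z')$ is always at least $-\rho(t,a)$. By Lemma 4.2(iii), it is at least $\frac12\rho(t,a)$ when $z'\in B_X$. Since $\sigma(B_X)\ge1-\mu\ge5/6$, integration in $z'$ gives
$$P_a(z+t)\ge P_0(z)+\tfrac14\rho(t,a).\tag{14}$$

With $x$ as in (13) and $t\in L_n$, we obtain
$$\varphi(x+y+t)\ge\varphi(x+y)+T(t)-e_n(1)+\tfrac14\rho(t),$$
and (ii) follows.

If $\|y\|\le1$, then (13) and (14) with $t=0$ show that the supremum in (iii) is at least $|a|/4$. If $\|y\|>1$, then (12) and (9) show that it is at least $\lambda_0-\kappa\ge\lambda_1|a|$.

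Finally, let $\sigma$ be the Dirac mass. Lemma 4.1(i) and (6) give $T(y)\ge\min\{4\|y\|/M_1,1\}\ge\rho(y)$. By (12), the supremum is at least
$$N(y,a)\ge\rho(-y)+\rho(y,a)\ge\rho(0,a)=|a|.\qquad\square$$

The second estimate provides points at which the increments are small.

**Lemma 4.4.** *For every $n\ge1$ and $\eta>0$, there is $q\in X$ such that*
$$\varphi(q+y+t)-\varphi(q)\le\lambda_n\|y\|+T(t)+\eta\quad\text{for all }y,t\in X.$$

*Proof.* By Lemma 4.1(i), the continuous function $\lambda_{n+1}\|\cdot\|-\Theta$ is bounded from below. Ekeland's principle with the constant $\lambda_n-\lambda_{n+1}$ gives $p\in X$ such that
$$\Theta(p+y)\le\Theta(p)+\lambda_n\|y\|\quad\text{for all }y\in X.$$
For each $m$, choose $t_m\in L_m$ within distance $RM_m$ of a point of norm $M_{m+1}/2$. Then $\operatorname{dist}(t_m,L_{m+1})\ge M_{m+1}/2-RM_m$. By (5) and Lemma 4.2(ii), for each fixed $z$ we have $\rho(p+t_m-z)=1$ when $m$ is large. Dominated convergence yields $P_0(p+t_m)\to1$.

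Take $q=p+t_m$, with $m$ so large that $1-P_0(q)+e_m(\|p\|)\le\eta$. Since $P_0\le1$,
$$\begin{aligned}\varphi(q+y+t)&\le\Theta(p+y)+T(t_m)+T(t)+1\\&\le\Theta(p)+T(t_m)+1+\lambda_n\|y\|+T(t)\\&\le\varphi(q)+\eta+\lambda_n\|y\|+T(t).\qquad\square\end{aligned}$$

## 5. Case $0\le\lim\varphi(x)/\|x\|<+\infty$

We keep the notation of Section 4. The next proposition is the central step.

**Proposition 5.1.** *Every generator $\psi$ satisfies $\psi\sim\varphi_a$ for some $a\in A$.*

*Proof.* Choose real-valued Lipschitz functions $f,g$ satisfying (2).

*Step 1. There are points $u_n,v_n$ and reals $\eta_n\to0$ such that $w_n=v_n-u_n$ satisfies*
$$w_n\in L_n,\qquad\rho(w_n)\to0,\qquad f(u_n)+g(v_n)\le T(w_n)+\eta_n.\tag{15}$$

Fix $n\ge2$. By (7), we can choose $\eta\in(0,1/n]$ with
$$\kappa+3\eta<(\lambda_i-\lambda_{i+1})M_i\quad\text{for }0\le i<n.$$
Let $q$ be given by Lemma 4.4. By (3) at the point $q$, there are $u,v$ with
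$$f(u)+g(v)\le\varphi(q+v-u)-\varphi(q)+\eta.$$
Take an expansion $(x_i)$ of $v-u$ of cost at most $T(v-u)+\eta$. Let $y$ be its $n$-head and $w$ its $n$-tail. By (4) and the choice of $q$,
$$k(y+w)\le f(u)+g(v)\le\lambda_n\|y\|+T(w)+2\eta.\tag{16}$$
On the other hand, Lemma 4.3(i) gives
$$k(y+w)\ge T(v-u)-\kappa\ge\sum_{i<n}\lambda_i\|x_i\|+T(w)-\eta-\kappa.$$
It follows that $\sum_{i<n}(\lambda_i-\lambda_n)\|x_i\|\le\kappa+3\eta$, so $\|x_i\|<M_i$ for $0\le i<n$. Thus $x_1=\dots=x_{n-1}=0$ and $y=x_0\in B_X$.

We can now compare (16) with Lemma 4.3(ii), which yields
$$(\lambda_1-\lambda_2)\|y\|+\tfrac14\rho(w)\le e_n(1)+2/n.$$
Put $u_n=u$ and $v_n=v-y$. The right-hand side above tends to $0$ and $g$ is Lipschitz, so (16) gives (15).

*Step 2. For large $n$ we can write*
$$u_n=\xi_n+s_n,\qquad v_n=\xi_n+t_n,\qquad s_n,t_n\in L_n,$$
*with $(\xi_n)$ bounded.*

By (4) and Lemma 4.3(i),
$$T(u_n)\le f(u_n)+g(0)+\kappa,\qquad T(v_n)\le f(0)+g(v_n)+\kappa.$$
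Adding and using (15), we find $T(u_n)+T(v_n)\le T(w_n)+C$, with $C$ independent of $n$. For large $n$, Lemma 4.1(iii) gives the decomposition with $T(\xi_n)\le C+1$. By (9), $\|\xi_n\|\le r$ for some $r$. Since $w_n=t_n-s_n$, we also have
$$f(u_n)+g(v_n)\le T(s_n)+T(t_n)+\eta_n.\tag{17}$$

*Step 3. There are $\xi\in X$ and $a\in A$ such that $\xi_n\to\xi$, $\rho(s_n,a)\to0$ and $\rho(t_n,a)\to0$.*

Fix $n$ so large that $4\lambda_0r<\gamma_n$ and $\eta_m<\lambda_1$ for all $m\ge n$. For all sufficiently large $m$, Lemma 4.1(ii) at level $m$ gives
$$T(t_m-s_n)=T(t_m)+T(s_n),\qquad T(t_n-s_m)=T(t_n)+T(s_m).$$
Put $y=\xi_m-\xi_n$. Apply (4) to the crossed pairs $(u_n,v_m)$ and $(u_m,v_n)$, and then (17) at $n$ and at $m$. This gives
$$k(y+t_m-s_n)+k(-y+t_n-s_m)\le T(t_m-s_n)+T(t_n-s_m)+\eta_n+\eta_m.\tag{18}$$
Both $t_m-s_n$ and $t_n-s_m$ belong to $L_n$, and $\|y\|\le2r$. By Lemma 4.3(i) and Lemma 4.1(ii) at level $n$, the left-hand side of (18) is at least
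$$T(t_m-s_n)+T(t_n-s_m)+2T(y)-2\kappa.$$
Hence $T(y)<\kappa+\lambda_1<\lambda_0$, and $y\in B_X$ by (9).

We may therefore apply Lemma 4.3(ii) to both terms on the left of (18). We obtain
$$2\lambda_1\|\xi_m-\xi_n\|+\tfrac14\rho(t_m-s_n)\le\eta_n+\eta_m+2e_n(1).$$
Since $\rho(t_m-t_n)\le\rho(t_m-s_n)+\rho(w_n)$, it follows that
$$\lim_{n\to\infty}\ \limsup_{m\to\infty}\big(\|\xi_m-\xi_n\|+\rho(t_m-t_n)\big)=0.$$
By the triangle inequality, $(\xi_n)$ is Cauchy in norm and $(t_n)$ is Cauchy for $\rho$. The claim follows from Lemma 4.2(v) and $\rho(t_n-s_n)\to0$.

*Step 4. Identification of $\psi$.*

Let $\beta_n=g(v_n)-T(t_n)$ and $\beta=\liminf_n\beta_n$. By (2) and (17), for every $x\in X$,
$$\psi(x)\ge\varphi(x-\xi_n-s_n)-T(s_n)+\beta_n-\eta_n.$$
Since $\rho(-s_n,-a)\to0$, formula (11) yields
$$\psi(x)\ge\varphi_a(x-\xi)+\beta.\tag{19}$$

As a supremum of $\varphi$-elementary functions, $\varphi_a$ satisfies $\varphi_a(z+w)-\varphi_a(z)\le k(w)$ for all $z,w$. By (4), for all $x,u\in X$,
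$$f(u)+\beta_n\ge\varphi_a(x-u+\xi_n-\xi+t_n)-T(t_n)-\varphi_a(x-\xi).$$
Since $\rho(t_n,a)\to0$, formula (11) now yields
$$\varphi(x-u)-f(u)\le\varphi_a(x-\xi)+\beta.$$
Taking the supremum over $u$ gives the reverse of (19). Thus $\beta$ is finite and $\psi=\varphi_a(\cdot-\xi)+\beta$. $\square$

**Theorem 5.1.** *Let $X$ be a nonzero Banach space, $\ell\in[0,+\infty)$ and $\varepsilon>0$. Let $A$ be a complete metric abelian group with $\operatorname{diam}A\le1$ and $\operatorname{dens}A\le\operatorname{dens}X$.*

*(a) There is an even subadditive function $\varphi:X\to\mathbb R$ with $\ell\|\cdot\|\le\varphi\le(\ell+\varepsilon)\|\cdot\|$ and*
$$\lim_{\|x\|\to\infty}\varphi(x)=+\infty,\qquad\lim_{\|x\|\to\infty}\frac{\varphi(x)}{\|x\|}=\ell,\tag{20}$$
*such that $\mathrm{Cl}(\varphi)$ is isometrically isomorphic to $A$.*

*(b) If $\dim X<\infty$, there is an even, real-analytic, $(\ell+\varepsilon)$-Lipschitz function $\varphi$ satisfying (20) such that $\mathrm{Cl}(\varphi)$ is isomorphic to $A$ through a bi-Lipschitz map.*

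*Proof.* Take the kernel of Section 4, with the Dirac mass in (a) and a Gaussian measure in (b). It is even and $K$-Lipschitz, and (20) follows from (9) and (10). In (a) it equals $T+\rho$, so it is subadditive and satisfies the stated bounds. In (b) it is the convolution of a Lipschitz function with a Gaussian density, hence real-analytic.

By Propositions 4.1 and 5.1, the map $a\mapsto[\varphi_a]$ is a homomorphism from $A$ onto $\mathrm{Cl}(\varphi)$. Since $d$ is invariant, it remains to prove that
$$c_0|a|\le d([\varphi_a],[\varphi])\le|a|.$$
The upper bound holds because $\|\varphi_a-\varphi\|_\infty\le\rho(0,a)=|a|$.

For the lower bound, suppose that $\|\varphi_a(\cdot+y)+\alpha-\varphi\|_\infty\le r$. Lemma 4.3(iii) gives $r-\alpha\ge c_0|a|$. Multiplying the inequality $\varphi\le\varphi_a(\cdot+y)+\alpha+r$ by $\varphi_{-a}$ in the monoid $\mathcal E^\varphi$, we get $\varphi_{-a}\le\varphi(\cdot+y)+\alpha+r$. The same lemma then gives $r+\alpha\ge c_0|a|$. Hence $r\ge c_0|a|$. $\square$

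**Remark 5.1.** Let $X$ vary. Proposition 3.1 and Theorem 5.1(a) then show that, among groups with an invariant metric of diameter at most $1$, the groups $\mathrm{Cl}(\varphi)$ are exactly the complete abelian ones, up to isometric isomorphism. Using the discrete metric, every abelian group occurs on some Hilbert space.

**Remark 5.2.** For every kernel of Theorem 5.1, the group $\mathrm{Cl}(-\varphi)$ is trivial by Theorem 3.1.

**Corollary 5.1.** *Let $X$ be a nonzero Banach space and let $\ell\in[0,+\infty)$. Every Polish abelian group is topologically isomorphic to $\mathrm{Cl}(\varphi)$ for a Lipschitz kernel satisfying (20). The kernel can be taken even and subadditive or, if $\dim X<\infty$, real-analytic. In particular, the number of inequivalent generators can be any positive integer or $\aleph_0$.*

*Proof.* A Polish abelian group has a compatible invariant metric, and every such metric is complete [8]. Truncate it at $1$ and apply Theorem 5.1. For the last assertion, take $A=\mathbb Z/m\mathbb Z$ or $A=\mathbb Z$. $\square$

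**Corollary 5.2.** *Let $X$ be a nonzero Banach space and let $\ell\in[-\infty,+\infty]$. The following assertions are equivalent.*

*(i) Implication (1) holds for every continuous $\varphi:X\to\mathbb R$ with $\lim_{\|x\|\to\infty}\varphi(x)/\|x\|=\ell$.*

*(ii) $\ell<0$ or $\ell=+\infty$.*

*Proof.* Use Theorem 3.1 for $\ell<0$, [2, Theorem 5.1(ii)] for $\ell=+\infty$, and Corollary 5.1 for the other values. $\square$

There is a counterpart for sets. As in [2], let $\mathcal I^\Gamma$ be the class of intersections of translates of a set $\Gamma$.

**Corollary 5.3.** *For all integers $n\ge2$ and $m\ge1$, there is a set $\Gamma\subset\mathbb R^n$, the epigraph of a real-analytic Lipschitz function, such that the sets $\Delta$ satisfying $\Delta\in\mathcal I^\Gamma$ and $\Gamma\in\mathcal I^\Delta$ form exactly $m$ translation classes.*

*Proof.* Take $\Gamma=\operatorname{epi}\varphi$, with $\varphi$ given by Theorem 5.1(b) for $X=\mathbb R^{n-1}$ and $A=\mathbb Z/m\mathbb Z$. For any $\psi$, the members of $\mathcal I^{\operatorname{epi}\psi}$ are the epigraphs of the $\psi$-envelopes. The sets $\Delta$ in question are therefore the epigraphs of the generators, and translation of epigraphs corresponds to $\sim$. $\square$

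## 6. Case $X=\mathbb R$: perturbations of the absolute value

The real-valued envelopes of $|\cdot|$ have the form $\max\{x+c,-x+c'\}$, and all of them are equivalent to $|\cdot|$. Thus $\mathrm{Cl}(|\cdot|)$ is trivial. We finish by determining how large a perturbation of this kernel must be allowed in order to obtain every Polish abelian group.

**Theorem 6.1.**

*(i) Let $\omega:[0,+\infty)\to(0,+\infty)$ be nondecreasing and unbounded. Every Polish abelian group is topologically isomorphic to $\mathrm{Cl}(\varphi)$ for some even subadditive Lipschitz function $\varphi$ on $\mathbb R$ with*
$$|x|\le\varphi(x)\le|x|+\omega(|x|)\quad\text{for all }x\in\mathbb R.$$

*(ii) If $\varphi:\mathbb R\to\mathbb R$ is continuous and $\varphi-|\cdot|$ is bounded, then $\mathrm{Cl}(\varphi)$ has cardinality $1$ or $2^{\aleph_0}$.*

*Proof.* (i) Use the construction of Section 4 with $\Lambda=\mathbb Z$, $\ell=\varepsilon=1$, the Dirac mass, and
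$$\lambda_i=1+\frac{i+1}{M_{i+1}}.$$
Fix $\tau$ with $\omega(\tau)\ge5$. Choose the integers $M_n$, each dividing the next, so that
$$M_1\ge\max\{16,\,5\tau/\omega(0)\},\qquad M_{n+1}\ge(n+2)M_n,\qquad\omega(M_n)\ge(n+1)^2\quad(n\ge1).$$
Then $\gamma_n>n-1$, and conditions (5)–(7) hold. As in Corollary 5.1, we obtain the prescribed group. Only the upper bound on $\varphi$ remains to be checked.

For $0\le x<M_1$, we have $\varphi(x)-x\le5x/M_1\le\omega(x)$. For $M_n\le x<M_{n+1}$ with $n\ge 1$, successive Euclidean divisions give an expansion $x=x_0+\dots+x_n$ with $0\le x_i<M_{i+1}$. Hence
$$\varphi(x)-x\le1+\sum_{i=0}^n(i+1)\le(n+1)^2\le\omega(x).$$

(ii) Let $p=\varphi-|\cdot|$ and $C=\sup|p|$. We have $k(w)\le|w|+2C$. We also have $jk(w)\ge\varphi(jw)-\varphi(0)$ for all $j\in\mathbb N$, so $k(w)\ge|w|$.

Assume that there is a generator $\psi\not\sim\varphi$, and let $f,g$ satisfy (2). By (4) and Lemma 3.1, $\delta:=\inf f+\inf g>0$. Define
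$$\varphi^\pm(x)=\limsup_{w\to\pm\infty}\{\varphi(x+w)-k(w)\}.$$
These functions satisfy $\varphi^\pm\le\varphi$ and
$$\pm x-3C\le\varphi^\pm(x)\le\pm x+C,\qquad\varphi^\pm(x+w)\le\varphi^\pm(x)+k(w).\tag{21}$$

We first show that $\varphi=\max\{\varphi^+,\varphi^-\}$. Fix $x\in\mathbb R$ and $\eta>0$. Apply (3) repeatedly, with errors $2^{-j}\eta$. This produces points $u_j,v_j$ such that $W_j=\sum_{i\le j}(v_i-u_i)$ satisfies
$$\varphi(x+W_j)-\varphi(x)+\eta\ \ge\ \sum_{i\le j}\big(f(u_i)+g(v_i)\big)\ \ge\ \max\{j\delta,\,k(W_j)\}.$$
Thus $|W_j|\to\infty$ and $\varphi(x+W_j)-k(W_j)\ge\varphi(x)-\eta$, which proves the equality. By (21), $\varphi$ coincides with $\varphi^\pm$ near $\pm\infty$.

For $s\in\mathbb R$, put
$$\psi_s(x)=\max\{\varphi^+(x+s),\ \varphi^-(x-s)\}.$$
Fix $r,s\in\mathbb R$ and consider the $\psi_r$-elementary functions $\chi_w=\psi_r(\cdot+s-r+w)-k(w)$. For $w>0$, (21) gives
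$$\chi_w(x)\le\max\{\varphi^+(x+s),\ -x-s+2r-2w+C\}.$$
Hence $\chi_w\le\psi_s$ on $\mathbb R$ when $w$ is large. Moreover, since $\varphi^+=\varphi$ near $+\infty$,
$$\limsup_{w\to+\infty}\chi_w(x)\ge\varphi^+(x+s).$$
The symmetric argument applies to $\psi_r(\cdot-s+r+w)-k(w)$ as $w\to-\infty$. Therefore $\psi_s\in\mathcal E^{\psi_r}$ for all $r,s$. Since $\psi_0=\varphi$, every $\psi_s$ is a generator.

Suppose that $\psi_s=\psi_r(\cdot+\xi)+\alpha$ with $r\ne s$. Then
$$\begin{aligned}p(x+s)-p(x+r+\xi)&=\alpha-(s-r-\xi)&&\text{near }+\infty,\\p(x-s)-p(x-r+\xi)&=\alpha-(s-r+\xi)&&\text{near }-\infty.\end{aligned}$$
Both constants vanish because $p$ is bounded. So $\xi=0$, and $|s-r|$ is a period of $p$ near $+\infty$ and near $-\infty$.

If $\mathrm{Cl}(\varphi)$ had fewer than $2^{\aleph_0}$ elements, every nondegenerate interval would contain such a pair $r,s$. Then $p$ would have arbitrarily small periods near both infinities. A function that is periodic on a half-line has, on that whole half-line, every period that it has near infinity. By continuity, $p$ would be constant near $+\infty$ and near $-\infty$. This would give $\varphi^\pm(x)=\pm x+c_\pm$ for some constants $c_\pm$, hence $\varphi\sim|\cdot|$, contradicting the existence of $\psi$.

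Finally, generators are lower semicontinuous, so there are at most $2^{\aleph_0}$ of them. $\square$
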